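\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Entropy and the Number of Facets]{Entropy of Convex Functions on Polytopes:\\ the Sharp Power of the Number of Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
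\keywords{metric entropy, convex functions, polytopes, simplicial approximation, upper bound theorem, Macbeath regions}

\begin{abstract}
Fix $d\ge2$ and $1\le p<r\le\infty$, and let $\Omega\subset\R^d$ be a convex polytope of unit volume with at most $n$ facets. Gao and Wellner showed that the convex functions in the unit ball of $L^r(\Omega)$ have $L^p$ entropy of order $\eps^{-d/2}$. Their constant is proportional to the size of a triangulation, which can be of order $n^{\lfloor d/2\rfloor}$. We prove that the best constant valid for all such $\Omega$ is $n^{\gamma+o(1)}$, where
$$
\gamma=\max\Big\{\sum_i\Big(1-\frac{b}{a_i-1}\Big):\ a_i\in\{2,3,\dots\},\ \sum_i a_i\le d\Big\},\qquad b=\frac dp-\frac dr .
$$
The exponent is attained by products of polytopes that approximate balls. The result follows from an upper bound theorem at finite resolution: for every fixed $b>0$, all but a fraction $t$ of $\Omega$ can be filled with $n^{\gamma+o(1)}t^{-b/2}$ simplices, and $\gamma$ cannot be lowered.
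\end{abstract}

\maketitle

\section{Introduction}

For a class $\cF$ of functions, let $N(\eps,\cF,\|\cdot\|_p)$ be the least number of $L^p$ balls of radius $\eps$ whose union contains $\cF$. Its logarithm is the metric entropy of $\cF$. If the balls are replaced by order intervals of $L^p$ length at most $\eps$, one obtains the bracketing entropy. Both quantities govern rates of convergence in nonparametric estimation; see \cite{YB}. We study them for the class $\cC_r(\Omega)$ of convex functions on a convex body $\Omega\subset\R^d$ whose $L^r$ norm is at most $1$.

Bronshtein \cite{Br} found the order $\eps^{-d/2}$ for bounded convex functions with a fixed Lipschitz constant. On a cube the same order holds for $\cC_r(\Omega)$ whenever $p<r$, by work of Guntuboyina and Sen \cite{GS} and Guntuboyina \cite{Gu}. Gao and Wellner \cite{GW} discovered that the shape of the domain matters. The order is $\eps^{-d/2}$ on every polytope (see also Doss \cite{Do}), but on a ball it can be a higher power of $1/\eps$. In that case the constant for polytopes must grow with their complexity, and the question is how fast.

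For a polytope of unit volume that can be triangulated into $m$ simplices, Theorem 1.1 of \cite{GW} gives the bound $Cm\eps^{-d/2}$. Counts of simplices also appear in the later risk bounds for convex regression \cite{HW,KGGS}. A domain, however, is usually described by $n$ linear inequalities. The worst value of $m$ is then of order $n^{\lfloor d/2\rfloor}$, in accordance with McMullen's upper bound theorem \cite{Mc}. Section 2.5 of \cite{GW} gives a second bound, directly as a power of $n$, and the introduction of that paper points out that the size of a triangulation does not in general capture the entropy.

We determine the correct power of $n$ for all $d$, $p$ and $r$. Throughout, $d\ge2$ is fixed, polytopes are convex with non-empty interior, and $|\cdot|$ denotes volume in the appropriate dimension. Put $\sigma_0=0$, and for integers $1\le j\le d/2$ let
$$
\sigma_j=\min\Big\{\sum_{i=1}^j\frac{2}{a_i-1}:\ a_i\in\{2,3,\dots\},\ a_1+\dots+a_j=d\Big\}.
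$$
The minimum is attained when the $a_i$ differ by at most one. For $b>0$ define
\begin{equation}\label{gamma}
\gamma_d(b)=\max_{0\le j\le d/2}\Big(j-\frac b2\sigma_j\Big).
\end{equation}
This is the exponent in the abstract, where the empty sum is allowed. With $\gamma_1=0$, the formula in the abstract shows that $\gamma_m+\gamma_{d-m}\le\gamma_d$.

\begin{theorem}\label{thm1}
Let $1\le p<r\le\infty$ and $b=d/p-d/r$.

(i) For every $\eta>0$ there is a constant $C=C(d,p,r,\eta)$ such that, for every polytope $\Omega\subset\R^d$ of unit volume with at most $n$ facets and all $0<\eps<1$,
$$
\log N(\eps,\cC_r(\Omega),\|\cdot\|_p)\le C\,n^{\gamma_d(b)+\eta}\,\eps^{-d/2}.
$$
For $r=\infty$ the bracketing entropy obeys this bound too.

(ii) There is $c=c(d,p,r)>0$ such that, for every $n\ge d+1$, some polytope $\Omega$ of unit volume with at most $n$ facets satisfies
$$
\log N(\eps,\cC_r(\Omega),\|\cdot\|_p)\ge c\,n^{\gamma_d(b)}\,\eps^{-d/2}
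$$
for all $0<\eps\le cn^{-b\sigma_j/d}$, where $j$ attains the maximum in \eqref{gamma}.
\end{theorem}

\begin{example}
In the case $p=2$, $r=\infty$ used in regression, $b=d/2$. Since $\sigma_j\ge2j^2/(d-j)$, the terms with $j\ge2$ in \eqref{gamma} are negative, and
$$
\gamma_d(d/2)=\frac{d-2}{2d-2}.
$$
So the constant grows more slowly than $\sqrt n$ in every dimension. As $b$ decreases, products with more factors become extremal. For instance,
$$
\gamma_5(b)=\max\Big\{0,\ 1-\frac b4,\ 2-\frac{3b}2\Big\}.
$$
The three terms come from a simplex, a $5$-ball, and the product of a $3$-ball and a disk. The exponent $\lfloor d/2\rfloor$ appears only in the limit $b\to0$.
\end{example}

Part (i) rests on a geometric theorem, for which we use the following notion from \cite{GW}.

\begin{definition}
A \emph{simplicial approximation sequence} for $\Omega$ is a sequence $\cD=(D_1,D_2,\dots)$ of $d$-simplices in $\Omega$ with disjoint interiors. For $0<t<1$, let $S_\cD(t,\Omega)$ be the least $m$ such that $D_1,\dots,D_m$ leave uncovered a volume of at most $t|\Omega|$.
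\end{definition}

Two bounds are known. A triangulation gives $O(n^{\lfloor d/2\rfloor})$ for every $t$. The method of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI} gives $O(t^{-(d-1)/2})$ for every convex body \cite[Section 2.8]{GW}. The next theorem finds the best exponent in every inequality that interpolates between them.

\begin{theorem}\label{thm2}
(i) Every polytope $\Omega\subset\R^d$ with at most $n$ facets has a simplicial approximation sequence $\cD$ such that, for all $b>0$, $\eta>0$ and $0<t<1$,
$$
S_\cD(t,\Omega)\le C(d,b,\eta)\,n^{\gamma_d(b)+\eta}\,t^{-b/2}.
$$

(ii) There is $c=c(d)>0$ such that, for $1\le j\le d/2$ and $n\ge d+1$, some polytope $\Omega$ with at most $n$ facets has $S_\cD(t,\Omega)\ge cn^j$ for every $\cD$ and all $t\le cn^{-\sigma_j}$. Hence $\gamma_d(b)$ cannot be lowered in (i) for any $b>0$.
\end{theorem}

A weighted geometric mean of the two known bounds gives the exponent $\lfloor d/2\rfloor(1-b/(d-1))_+$. This equals $\gamma_d(b)$ when $d\le3$. It is strictly larger whenever $d\ge4$ and $0<b<d-1$.

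Theorem~\ref{thm2} also locates the resolution at which each integer power of $n$ first becomes necessary. Let $S_d(n,t)$ be the maximum of $\min_\cD S_\cD(t,\Omega)$ over polytopes with at most $n$ facets.

\begin{corollary}\label{cor}
For each integer $1\le j\le d/2$ we have $S_d(n,n^{-\sigma_j})=n^{j+o(1)}$. If $0<\sigma<\sigma_j$, then $S_d(n,n^{-\sigma})=O(n^{j-\zeta})$ for some $\zeta>0$.
\end{corollary}

The upper bounds are deduced from an affine inequality. For an interior point $y$ of a convex body $K$, let
$$
M_K(y)=(K-y)\cap(y-K)
$$
be its Macbeath region \cite{Ma}, translated to the origin. Given $b>0$, put
$$
\beta=\frac2{2+b},\qquad s=1-\beta,\qquad \omega_K(E)=\int_E|M_K(y)|^{-\beta}\,dy .
$$
Let $Z_d(n)$ be the supremum of the affine invariant $|P|^{-s}\omega_P(P)$ over polytopes $P\subset\R^d$ with at most $n$ facets.

\begin{theorem}\label{thm3}
For fixed $d$ and $b>0$, we have $Z_d(n)=n^{\beta\gamma_d(b)+o(1)}$ as $n\to\infty$.
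\end{theorem}

The proof compares $P$ with the polytope cut out by a small sample of its facets. In each Macbeath region of that larger polytope we look at the facets that cross the region. If many of their normals lie near a proper subspace, the problem eventually factors into two problems of lower dimension, which accounts for the products in \eqref{gamma}. If the normals are in general position, Radon's theorem shows that a few facets determine each cap around the region, and the caps can be counted directly.

Several ingredients are borrowed. Covering by Macbeath regions goes back to Ewald, Larman and Rogers \cite{ELR} and B\'ar\'any and Larman \cite{BL}; see also \cite{AM}. The sampling step is that of Haussler and Welzl \cite{HaW} and Clarkson and Shor \cite{CS}. The alternative between general position and concentration near a subspace is in the spirit of Bourgain and Guth \cite{BG}. Lemma~\ref{caps} extends the volume-sensitive count of caps of Arya, Arya, da Fonseca and Mount \cite{AAFM} to several thin directions, using Minty's parametrization of a monotone set \cite{Mi}. The closest metric refinements of the upper bound theorem known to us concern Delaunay triangulations of points with bounded spread \cite{Er} or of points well distributed on a polyhedron \cite{AAD}. Here nothing is assumed about the position of the facets.

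\begin{remark}
Our argument gives no explicit value for the constants that depend on $\eta$, and we do not know whether the factor $n^\eta$ can be removed. We do not treat the corresponding problem for a prescribed number of vertices.
\end{remark}

\section{Proofs}

\subsection{Cells}
This subsection fixes notation and covers a polytope by parallelepipeds comparable to its Macbeath regions.

Fix $b>0$. Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $b$. We write $B$ for the Euclidean unit ball, $I^d=[-1,1]^d$, and $\osc_Ef=\max_Ef-\min_Ef$. By John's theorem, every convex body has an affine image lying between $B$ and $dB$.

If $K\subset K'$, then $M_K\subset M_{K'}$, and so $\omega_{K'}\le\omega_K$ on $K$. An affine map that multiplies volumes by $\lambda$ multiplies $\omega$ by $\lambda^s$.

\begin{lemma}[A Crude Bound]\label{crude}
If $P$ has at most $n$ facets and $v>0$, then
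$$
\omega_P(P)\le Cn^d|P|^s,\qquad \omega_P\{y:|M_P(y)|\le v\}\le Cn^d(v|P|)^{s/2}.
$$
\end{lemma}

\begin{proof}
In a flag of faces, each face is the intersection of the preceding one with a facet. So the barycentric subdivision of $P$ has at most $n^d$ simplices. In a simplex $D$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$ we have $|M_D|\ge c|D|\lambda_0\cdots\lambda_d$. As $\beta<1$, this gives $\omega_D(D)\le C|D|^s$, and the first bound follows. The second follows from the first with $\beta+s/2$ in place of $\beta$.
\end{proof}

Consequently
$$
g_d=\limsup_{n\to\infty}\frac{\log Z_d(n)}{\log n}
$$
is finite. The same definitions in dimension one give $g_1=0$. Our main task is to prove $g_d\le\beta\gamma_d(b)$.

For a parallelepiped $\Pi$ with center $x$, write $\Pi^0=\Pi-x$ and $\Pi^-=x+\frac12\Pi^0$.

\begin{lemma}[Cells]\label{cells}
The interior of a polytope $Q$ contains a countable family of closed parallelepipeds $\Pi$, called the cells of $Q$, with the following properties. The sets $\Pi^-$ cover the interior of $Q$, each cell meets at most $C$ others, and
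\begin{equation}\label{shape}
\Pi^0\subset M_Q(y)\subset C\Pi^0\qquad(y\in\Pi).
\end{equation}
In particular $|\Pi|^s\le C\omega_Q(\Pi)$, and $\sum_\Pi|\Pi|^s\le C\omega_Q(Q)$.
\end{lemma}

\begin{proof}
Let $Q=\bigcap\{\ell\ge0\}$, where $\ell$ runs over finitely many affine functions. Then $M(y)=M_Q(y)$ consists of the $z$ with $|\nabla\ell\cdot z|\le\ell(y)$ for all $\ell$. Hence, for $0<\lambda<1$,
\begin{equation}\label{near}
y'\in y+\lambda M(y)\quad\Longrightarrow\quad(1-\lambda)M(y)\subset M(y')\subset(1+\lambda)M(y).
\end{equation}
Put $\rho=1/(20d)$, and take a maximal set of centers $y$ for which the sets $y+\rho M(y)$ are disjoint. By maximality and \eqref{near}, the sets $y+3\rho M(y)$ cover the interior of $Q$.

For each center choose $\ell_1,\dots,\ell_d$ to maximize $|\det(\nabla\ell_i/\ell_i(y))|$, and let
$$
\Pi=y+\{z:|\nabla\ell_i\cdot z|\le6\rho\,\ell_i(y),\ 1\le i\le d\}.
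$$
Cramer's rule gives $6\rho M(y)\subset\Pi^0\subset\frac3{10}M(y)$. This proves the covering property and, with \eqref{near}, also \eqref{shape}. The cells that meet $\Pi$ have volume comparable to $|\Pi|$ and lie in a bounded dilate of $\Pi$. Their subsets $y+\rho M(y)$ are disjoint, so there are at most $C$ of them.
\end{proof}

\subsection{Slicing and Sampling}
Here we pass from a polytope to its pieces inside the cells of a simpler one. We use the following elementary inequality. If $M$ is an origin-symmetric convex body and $\pi$ is the orthogonal projection onto a subspace $V$, then
\begin{equation}\label{slice}
|M|\ge2^{-d}\,|\pi M|\,|M\cap V^\perp|.
\end{equation}
Indeed, each fiber over $\frac12\pi M$ contains a translate of $\frac12(M\cap V^\perp)$.

A \emph{system of size $n$}, where $n\ge1$ is real, is a set $\cL$ of at most $n$ non-constant affine functions such that
$$
P=I^d\cap\bigcap_{\ell\in\cL}\{\ell\ge0\}
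$$
has non-empty interior. For $A\subset\cL$ and $R\ge1$, let
$$
T_R(A)=\{y\in\operatorname{int}P:\ \nabla\ell\cdot z\ge\ell(y)/R\ \text{ for some }\ell\in A,\ z\in M_P(y)\}.
$$
These are the points at which a member of $A$ helps to bound the Macbeath region, up to the factor $R$.

Let $Q$ be a polytope with $P\subset Q\subset I^d$, and let $\Pi$ be a cell of $Q$. Put $P_\Pi=P\cap\Pi$. We always ignore the cells with $|P_\Pi|=0$. Let $\cL_\Pi$ be the set of $\ell\in\cL$ that vanish somewhere on $\Pi$. The other members of $\cL$ are positive on $\Pi$. In affine coordinates that carry $\Pi$ onto $I^d$, which we call the \emph{coordinates of $\Pi$}, the set $\cL_\Pi$ is again a system. Its polytope $P'$ is the image of $P_\Pi$, and we denote its sets $T_R$ by $T'_R$. Clearly
\begin{equation}\label{trivial}
\omega_P(P_\Pi)\le|P_\Pi|^sZ_d(\#\cL_\Pi+2d).
\end{equation}

\begin{lemma}[Localizing]\label{local}
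For $A\subset\cL$ and $R\ge1$,
$$
\omega_P(T_R(A)\cap\Pi^-)\le C|\Pi|^s\Big[\omega_{P'}\big(T'_{CR}(A\cap\cL_\Pi)\big)+R\,Z_{d-1}(\#\cL_\Pi+2d)\Big].
$$
\end{lemma}

\begin{proof}
Work in the coordinates of $\Pi$. Let $y\in T_R(A)\cap\Pi^-$, with $\ell$ and $z$ as in the definition. Since $M_P(y)\subset M_Q(y)\subset C\Pi^0$ and $\frac12\Pi^0\subset M_\Pi(y)$,
$$
cM_P(y)\subset M_{P'}(y)\subset M_P(y).
$$
If $\ell\in\cL_\Pi$, it follows that $y\in T'_{CR}(A\cap\cL_\Pi)$.

Otherwise $\ell$ is positive on $y+\frac12I^d$, so $\ell(y)\ge\frac12\|\nabla\ell\|_1$. Then $|z_i|\ge1/(2R)$ for some $i$, and \eqref{slice} gives
$$
|M_{P'}(y)|\ge cR^{-1}|M_{P'}(y)\cap e_i^\perp|.
$$
The last set is the Macbeath region of $y$ in the slice $P'\cap(y+e_i^\perp)$. Integrating slice by slice and summing over $i$ gives the second term.
\end{proof}

We also need a standard fact about hitting sets. Suppose that each of $F\ge1$ subsets of a set with at most $n$ elements has more than $n/k$ elements, where $k\ge1$. Then
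\begin{equation}\label{hit}
\text{some set of at most }Ck\log(2F)\text{ elements meets all of them.}
\end{equation}
To see this, choose the elements greedily. Each choice meets at least the fraction $1/k$ of the subsets not yet met.

From now on, $X\lessapprox Y$ means that $X\le C_\xi n^\xi Y$ for every $\xi>0$. The constant $C_\xi$ may depend on fixed parameters such as $R$, but not on $n$, $k$ or the system.

\begin{lemma}[Sampling]\label{sample}
Let $\cL$ be a system of size $n$, and let $1\le k\le n$.

(i) There is a polytope $Q$ with $P\subset Q\subset I^d$ and with $\lessapprox k$ facets such that $\#\cL_\Pi\le n/k$ for every cell $\Pi$ of $Q$. Moreover $\sum_\Pi|\Pi|^s\lessapprox k^{g_d}$.

(ii) If $A\subset\cL$ and $\#A\le k$, then $\omega_P(T_R(A))\lessapprox k^{g_d}(n/k)^{g_{d-1}}$ for each fixed $R$.
\end{lemma}

\begin{proof}
For any parallelepiped $\Pi$, the set $\cL_\Pi$ is determined by the signs of the members of $\cL$ at its $2^d$ vertices. So there are at most $Cn^C$ such sets. By \eqref{hit}, some $\cL_0\subset\cL$ with $\#\cL_0\lessapprox k$ meets all those that have more than $n/k$ elements. Let $Q$ be the polytope of $\cL_0$. No member of $\cL_0$ vanishes on a cell of $Q$, so $\#\cL_\Pi\le n/k$. The bound on the sum comes from Lemma~\ref{cells}.

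For (ii), add $A$ to $\cL_0$. Then $A\cap\cL_\Pi$ is empty for every cell, and we sum Lemma~\ref{local} over the cells.
\end{proof}

\subsection{Counting Caps}
In this subsection $K$ is any convex body. We bound the number of essentially different caps of $K$ that are thin in several directions.

Fix $0<t\le1$, and consider the affine functions $\phi$ with $0\le\phi\le1$ on $K$ and $\min_K\phi\le t$. Call two of them \emph{$t$-close} if
$$
\tfrac12(\phi'+t)\le\phi+t\le2(\phi'+t)\quad\text{on }K.
$$
Let $\cN_t$ be a maximal family of such functions, no two of which are $t$-close. For $\phi\in\cN_t$ put $G_\phi=K\cap\{\phi\le3t\}$. If $f$ is $t$-close to $\phi$, then
\begin{equation}\label{sandwich}
K\cap\{f\le t\}\subset G_\phi\subset K\cap\{f\le7t\}.
\end{equation}

We record two facts. First, if $\psi$ is affine and positive on $K$, and $R\ge1$, then
\begin{equation}\label{count}
\#\{\phi\in\cN_t:\ \psi/R\le\phi+t\le R\psi\text{ on }K\}\le(CR)^{2d+2}.
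\end{equation}
Indeed, give the $(d+1)$-dimensional space of affine functions the norm $\max_K|\cdot|/\psi$. The functions $\phi+t$ in question have norm at most $R$ and mutual distances greater than $1/(2R)$.

Second, for affine $\chi$ and $\phi\in\cN_t$,
\begin{equation}\label{extend}
|\chi|\le\frac{\phi+t}{t}\,\max_{G_\phi}|\chi|\quad\text{on }K.
\end{equation}
For $x\in K\setminus G_\phi$, take $x_0\in K$ with $\phi(x_0)\le t$ and put $\lambda=2t/\phi(x)$. Both $x_0$ and $x_0+\lambda(x-x_0)$ lie in $G_\phi$, so $|\chi(x)|\le2\lambda^{-1}\max_{G_\phi}|\chi|$. This proves \eqref{extend}.

\begin{lemma}[Thin Caps]\label{caps}
Let $K'\subset K$ be a convex body, $0<\rho\le1$, $R\ge1$ and $\kappa\in\{1,\dots,d\}$. Let $\cF\subset\cN_t$. Suppose that each $\phi\in\cF$ satisfies the following conditions:
\begin{itemize}
\item[(a)] $G_\phi\subset K'$, and $\phi\le t/\rho$ on $K'$;
\item[(b)] $\osc_{G_\phi}u\le R\rho\,\osc_{K'}u$ for all $u$ in some $\kappa$-dimensional space of linear functionals, which may depend on $\phi$.
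\end{itemize}
Then
$$
\sum_{\phi\in\cF}\Big(\frac{|G_\phi|}{|K'|}\Big)^{\frac{d-\kappa}{d+\kappa}}\le CR^{2d}.
$$
\end{lemma}

\begin{proof}
We may assume $B\subset K'\subset dB$. For $\phi\in\cF$ put $\hat\phi=\rho\phi/t$. Then $0\le\hat\phi\le1$ on $K'$, so $\|\nabla\hat\phi\|_2\le1$. Choose a point $x$ and a centered ellipsoid $W$ with $x+W\subset G_\phi\subset x+dW$. Let $\lambda_1,\dots,\lambda_d$ be the semi-axes of $W$, and let $W^\circ$ be its polar. By (a), $G_\phi$ contains a translate of $\rho K'$. Thus $\rho/d\le\lambda_i\le d$. The set
$$
U_\phi=\Big\{z-\xi:\ z\in x+\tfrac12W,\ \ \xi\in\nabla\hat\phi+\tfrac{\rho}{4d}W^\circ\Big\}
$$
therefore lies in $CB$. Its volume is at least $c\prod_i(\lambda_i+\rho/\lambda_i)$.

We claim that no point lies in more than $C$ of these sets. Suppose $z-\xi=z'-\xi'$, with the two sides coming from $\phi$ and $\phi'$. The affine function $\chi(w)=(\xi-\nabla\hat\phi)\cdot(w-z)$ satisfies $|\chi|\le\rho/2$ on $G_\phi$. By \eqref{extend}, $|\chi|\le(\hat\phi+\rho)/2$ on $K$. Hence
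$$
\xi\cdot(z'-z)=\hat\phi(z')-\hat\phi(z)+\chi(z')\ge\tfrac12\hat\phi(z')-4\rho .
$$
Add the same inequality with the roles exchanged. The left sides sum to $-\|z-z'\|_2^2$, so $\hat\phi(z')+\hat\phi'(z)\le16\rho$. Since $\hat\phi'\ge0$ on $x+W$ and $z\in x+\frac12W$,
$$
\max_{G_\phi}\hat\phi'\le(d+1)\hat\phi'(x)\le2(d+1)\hat\phi'(z)\le C\rho .
$$
By \eqref{extend}, $\phi'+t\le C(\phi+t)$ on $K$. The reverse inequality holds by symmetry, and \eqref{count} proves the claim.

It follows that $\sum_\phi\prod_i(\lambda_i+\rho/\lambda_i)\le C$. Put $v=|G_\phi|/|K'|$, which is comparable to $\prod_i\lambda_i$. Each product in the sum is at least $c\rho^d/v$. By (b) and the min-max principle, at least $\kappa$ of the $\lambda_i$ are at most $CR\rho$. So the product is also at least $cv(R^2\rho)^{-\kappa}$. The geometric mean of these two bounds, with weights $\kappa/(d+\kappa)$ and $d/(d+\kappa)$, is at least $cR^{-2d}v^{(d-\kappa)/(d+\kappa)}$.
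\end{proof}

\subsection{Facets in General Position}
We now treat regions that are confined by many facets in general position. The exponent that arises is controlled by the next lemma. Let $\Phi$ be the function on $[1,\infty)$ that equals $1/x$ at the integers and is affine between consecutive integers. Then
\begin{equation}\label{sigma}
\sigma_j=2j\,\Phi(d/j-1)\qquad(1\le j\le d/2).
\end{equation}

\begin{lemma}\label{arith}
We have
$$
\sum_{1\le m\le d/2}\Big(1-b\,\frac{2m-1}{d-2m+1}\Big)_+\le\gamma_d(b).
$$
\end{lemma}

\begin{proof}
The terms are non-increasing in $m$. So it suffices to show, for $1\le j\le d/2$, that
$$
\frac1j\sum_{m=1}^j\frac{2m-1}{d-2m+1}\ge\Phi(x),\qquad x=\frac dj-1 .
$$
For $j=1$ there is equality. Let $j\ge2$. The numbers $d-2m+1$ are symmetric about their mean $jx$, and their variance is $(j^2-1)/3\ge j^2/4$. The mean of their reciprocals is therefore at least $(jx)^{-1}(1+1/(4x^2))$. So the left side is at least
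$$
\frac{x+1}{x}\Big(1+\frac1{4x^2}\Big)-1\ge\frac1x+\frac1{4x^2}.
$$
If $x=i+u$ with $i$ an integer and $0\le u<1$, then
$$
\Phi(x)=\frac1x+\frac{u(1-u)}{x\,i(i+1)}\le\frac1x+\frac1{4x^2}.\qedhere
$$
\end{proof}

Fix an integer $J=J(d)$ so large that
\begin{equation}\label{J}
\binom{J}{2m+1}>(m+1)\,d\,J^{2m}\qquad(1\le m\le d).
\end{equation}

\begin{lemma}[General Position]\label{general}
Let $K$ be a convex body, and let $\cA$ be a set of at most $k$ affine functions, each non-negative on $K$ with maximum $1$. Let $\delta>0$ and $R\ge2$. Let $\cE$ be a finite family of convex bodies in $K$, with no point in more than $R$ of them. Suppose that for each $E\in\cE$ there are $f_1,\dots,f_J\in\cA$ such that
\begin{itemize}
\item[(a)] $f_i\le\delta$ on $E$ for every $i$;
\item[(b)] the map to $\R^d$ given by any $d$ of the $f_i$ carries $E$ to a set of volume at least $\delta^d/R$.
\end{itemize}
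Then
$$
\sum_{E\in\cE}\Big(\frac{|E|}{|K|}\Big)^s\le R^C\log^d(3+1/\delta)\,k^{\beta\gamma_d(b)}.
$$
\end{lemma}

\begin{proof}
Fix $E$ for the moment, with its functions $f_i$ and a point $y\in E$. Put $f=J^{-1}\sum_if_i$ and $K(t)=K\cap\{f\le t\}$. Then $K(1)=K$, and
\begin{equation}\label{homothety}
K(t)\supset y+\frac{t}{2t'}\big(K(t')-y\big)\qquad(2\delta\le t\le t').
\end{equation}
In particular, $\max_{K(t)}f_i\ge t/2$ for every $i$ when $2\delta\le t\le1$.

By (a) and (b), the determinant of any $d$ of the gradients has absolute value between $\delta^d/(R|E|)$ and $\delta^d/|E|$. This has two consequences. First,
\begin{equation}\label{volume}
|K(t)|\le R\,(Jt/\delta)^d\,|E|.
\end{equation}
Second, by Cramer's rule each gradient is a combination of any $d$ of them, with coefficients bounded by $R$. Comparing values at $y$, we get
\begin{equation}\label{cramer}
f\le CR\Big(\delta+\sum_{i\in I}f_i\Big)\quad\text{on }K,\quad\text{whenever }\#I=d.
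\end{equation}

Let $\Theta=C_0R$, where $C_0$ is a large constant. Let $t_*$ be the least integer power of $2$ with $t_*\ge2J\Theta\delta$. If $t_*>1$, then \eqref{volume} gives $|E|\ge R^{-C}|K|$ for every $E$. So $\#\cE\le R^C$, and the lemma holds. Assume from now on that $t_*\le1$.

\smallskip
\emph{Step 1: choosing levels.} Call $t\in[t_*,1]$ \emph{$m$-degenerate} if, for every set $I$ of $2m+1$ indices, there are coefficients with $\max_{i\in I}|a_i|=1$ and
\begin{equation}\label{dependence}
\Big|\sum_{i\in I}a_if_i\Big|\le\frac t\Theta\quad\text{on }K(t).
\end{equation}
The level $t_0=1$ is not $0$-degenerate. Every level is $\bar m$-degenerate for $\bar m=\lceil d/2\rceil$. Indeed, the gradients are then linearly dependent, so some combination is constant, and its absolute value at $y$ is at most $J\delta$.

For $1\le m\le\bar m$, let $t_m$ be the largest power of $2$ in $[t_*,t_{m-1}]$ that is not $m$-degenerate. If there is none, put $t_m=t_*$. Thus $t_{\bar m}=t_*$. If $t_m<t_{m-1}$, then $2t_m$ is $m$-degenerate and $t_{m-1}$ is not $(m-1)$-degenerate.

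At the cost of a factor $C\log^d(3+1/\delta)$, we may assume that the sequence $(t_m)$ is the same for all $E$. For each $E$ choose $\phi_m\in\cN_{t_m}$ that is $t_m$-close to $f$. Take $\phi_m=\phi_{m-1}$ if $t_m=t_{m-1}$. There is only one possible $\phi_0$, since $\#\cN_1=1$.

\smallskip
\emph{Step 2: $\phi_m$ takes at most $R^Ck^m$ values.} By induction we may assume $t_m<t_{m-1}$. Put $t=2t_m$ and consider a relation \eqref{dependence}. After a change of sign, some $a_i$ equals $1$. Evaluate the relation at a point of $K(t)$ where $f_i\ge t/2$. All the $f_l$ are at most $Jt$ there, so some coefficient is at most $-1/(4J^2)$. Thus both signs occur with absolute value at least $1/(4J^2)$.

As in Radon's theorem, split $I$ according to the signs of the non-zero coefficients. One of the two classes, call it $S$, has at most $m$ elements. Some index $l$ in the other class satisfies
\begin{equation}\label{dominate}
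f_l\le4J^2\Big(\sum_{i\in S}f_i+\frac t\Theta\Big)\quad\text{on }K(t).
\end{equation}
So every set of $2m+1$ indices contains such a pair $(S,l)$, with $l\notin S$. If every $S$ with $\#S\le m$ admitted fewer than $d$ indices $l$ as in \eqref{dominate}, there would be at most $(m+1)dJ^{2m}$ sets of $2m+1$ indices. This contradicts \eqref{J}. Hence some $S$ admits $d$ such indices. Write $f_S=\sum_{i\in S}f_i$. If $C_0$ is large, \eqref{cramer} gives
$$
f\le CRf_S+t/4\quad\text{on }K(t).
$$

We extend this to $K$. For $x\in K\setminus K(t)$, choose $\lambda\in(0,1)$ so that $f=t$ at the point $y+\lambda(x-y)$. Then $\lambda f(x)\le t$, while $\frac34t\le CR(m\delta+\lambda f_S(x))$. For large $C_0$ the term $CRm\delta$ is at most $t/4$, and we obtain $f(x)\le CRf_S(x)$. Since also $f_S\le Jf$, the functions $\phi_m+t_m$ and $f_S+t_m$ are within a factor $CR$ of each other on $K$. There are at most $(k+1)^m$ possible functions $f_S$, so \eqref{count} completes this step.

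\smallskip
\emph{Step 3: passing from one level to the next.} Choose $E$ at random, with probability proportional to $|E|^s$. Let $H$ denote Shannon entropy, and put
$$
h_m=H(\phi_m)-H(\phi_{m-1}),\qquad v_m=\E\log\frac{|K(t_{m-1})|}{|K(t_m)|},\qquad\theta_m=\frac{d-2m+1}{d+2m-1}.
$$
We claim that
\begin{equation}\label{step}
h_m\le\theta_mv_m+C\log R .
\end{equation}
We may again assume $t_m<t_{m-1}$. Condition on $\phi_{m-1}$, and let $K'=K\cap\{\phi_{m-1}\le15t_{m-1}\}$. Then
$$
K(7t_{m-1})\subset K'\subset K(31t_{m-1}).
$$
So $G_{\phi_m}\subset K'$ and $\phi_m\le63t_{m-1}$ on $K'$. This is condition (a) of Lemma~\ref{caps} with $t=t_m$ and $\rho=t_m/(63t_{m-1})$.

Since $t_{m-1}$ is not $(m-1)$-degenerate, there is a set $I$ of $2m-1$ indices for which \eqref{dependence} fails at that level for all coefficients. Let $u=\sum_{i\in I}a_if_i$ with $\max|a_i|=1$. Since $|u(y)|\le J\delta\le t_{m-1}/(2\Theta)$, we get $\osc_{K'}u\ge t_{m-1}/(2\Theta)$. On the other hand, $\osc_{G_{\phi_m}}u\le Ct_m$ by \eqref{sandwich}. So condition (b) of Lemma~\ref{caps} holds with $\kappa=2m-1$ and with $CR$ in place of $R$.

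For a random variable $X$ and positive weights $w$, Jensen's inequality gives $H(X)\le\E\log(1/w(X))+\log\sum_xw(x)$. Apply this conditionally, with the weights in Lemma~\ref{caps}:
$$
h_m\le H(\phi_m\mid\phi_{m-1})\le\theta_m\,\E\log\frac{|K'|}{|G_{\phi_m}|}+C\log R .
$$
Finally, $|K'|\le C|K(t_{m-1})|$ by \eqref{homothety}, and $G_{\phi_m}\supset K(t_m)$. This proves \eqref{step}.

\smallskip
\emph{Step 4: summing.} By \eqref{sandwich} and \eqref{volume}, the bodies $E$ with a given $\phi_{\bar m}$ lie in $G_{\phi_{\bar m}}$, and each fills a fraction at least $R^{-C}$ of it. So there are at most $R^C$ of them. Therefore
$$
\log\sum_E\Big(\frac{|E|}{|K|}\Big)^s=H(E)-s\,\E\log\frac{|K|}{|E|}\le\sum_{m=1}^{\bar m}(h_m-sv_m)+C\log R .
$$
Put $c_m=1-s/\theta_m$ if $m\le\bar m$ and $\theta_m>s$, and $c_m=0$ otherwise. This sequence is non-increasing. From \eqref{step} and $v_m\ge0$ we get $h_m-sv_m\le c_mh_m+C\log R$. Summation by parts and Step 2 give
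$$
\sum_{m=1}^{\bar m}c_mh_m=\sum_{m=1}^{\bar m}(c_m-c_{m+1})H(\phi_m)\le\Big(\sum_{m=1}^{\bar m}c_m\Big)\log k+C\log R .
$$
If $c_m>0$, then $m\le d/2$ and $c_m=\beta\big(1-b\frac{2m-1}{d-2m+1}\big)$, because $2s=\beta b$. Lemma~\ref{arith} finishes the proof.
\end{proof}

\subsection{Facets near a Subspace: the Upper Bound in Theorem~\ref{thm3}}
We prove $g_d\le\bar g:=\beta\gamma_d(b)$ by induction on $d$, starting from $g_1=0$. By the induction hypothesis,
\begin{equation}\label{induction}
g_m+g_{d-m}\le\bar g\qquad(1\le m<d).
\end{equation}
In particular $g_{d-1}\le\bar g$. Suppose, for a contradiction, that $g:=g_d>\bar g$.

Call a set of non-constant affine functions \emph{$(m,\tau)$-flat} if all its unit normals $\nabla\ell/\|\nabla\ell\|_2$ are within distance $\tau$ of one linear subspace of dimension $m$.

\begin{lemma}[Flat Families]\label{flat}
Assume \eqref{induction} and $g>\bar g$. Let $0\le m\le d$, $0<\alpha\le1$ and $R\ge1$. There are constants $\zeta>0$ and $C_1$ such that, for every system $\cL$ of size $n$ and every $(m,n^{-\alpha})$-flat set $A\subset\cL$,
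$$
\omega_P(T_R(A))\le C_1n^{g-\zeta}.
$$
\end{lemma}

The case $m=d$ gives the contradiction. Indeed, any polytope with at most $n$ facets has an affine image $P\subset I^d$ with $|P|\ge c$. Let $A=\cL$ consist of functions defining its facets. Then $A$ is $(d,0)$-flat, and $T_1(A)$ is the whole interior of $P$. So $Z_d(n)=O(n^{g-\zeta})$, contrary to the definition of $g$.

\begin{proof}[Proof of Lemma~\ref{flat}]
By Lemma~\ref{crude} we may assume that $n$ is large. We use induction on $m$. For $m=0$ the set $A$ is empty. Let $m\ge1$, and put
$$
\Lambda=\frac{2d}s,\qquad\theta=\frac{\alpha}{2(\Lambda+d)},\qquad k=n^\theta .
$$
Let $\eta\in(0,1)$ be a small number, to be chosen at the end. Take $Q$ from Lemma~\ref{sample}(i). Its cells satisfy $\sum|\Pi|^s\lessapprox k^g$, and by \eqref{trivial},
\begin{equation}\label{inside}
\omega_P(P_\Pi)\lessapprox|P_\Pi|^s(n/k)^g .
\end{equation}
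We sort the cells into several kinds. For each kind we show that the sum of $\omega_P(T_R(A)\cap\Pi^-)$ is smaller than $n^g$ by a power of $n$.

\smallskip
\emph{Small cells and nearly empty cells.} By Lemmas~\ref{crude} and~\ref{cells}, the cells with $|\Pi|<k^{-\Lambda}$ have $\sum|\Pi|^s\lessapprox k^{d-\Lambda s/2}=1$. By \eqref{inside} they contribute $\lessapprox n^gk^{-g}$. The cells with $|P_\Pi|<k^{-\eta}|\Pi|$ contribute $\lessapprox n^gk^{-\eta s}$.

\smallskip
\emph{Sorting the other cells.} At most $Ck^\Lambda$ cells remain. Let $\Pi$ be one of them and let $\ell\in\cL_\Pi$. Since $\ell$ vanishes in $I^d$, we have $\max_P\ell\le C\|\nabla\ell\|_2$. The lower bounds on $|\Pi|$ and $|P_\Pi|$ give
\begin{equation}\label{osc}
\osc_\Pi\ell\ge ck^{-\Lambda}\|\nabla\ell\|_2,\qquad\max_P\ell\ge\osc_{P_\Pi}\ell\ge ck^{-\eta}\osc_\Pi\ell .
\end{equation}
Hence $A\cap\cL_\Pi$ splits into $O(\log n)$ classes of the form
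\begin{equation}\label{class}
\Big\{\ell\in A\cap\cL_\Pi:\ \frac\delta2<\frac{\osc_\Pi\ell}{\max_P\ell}\le\delta\Big\},
\end{equation}
where $\delta$ runs over the powers of $2$ in $[ck^{-\Lambda},Ck^\eta]$.

Compute unit normals in the coordinates of $\Pi$. Call a finite sequence in one class \emph{spread} if the normal of each term has distance greater than $k^{-\eta}$ from the span of any $m-1$ or fewer earlier normals. The empty sequence is spread. Call the class \emph{rich} if every spread sequence of length less than $J$ can be extended by one term, within the class and remaining spread, in more than $n/k^{1+\eta}$ ways.

\smallskip
\emph{Cells with no rich class.} In each class choose a spread sequence of length less than $J$ that has at most $n/k^{1+\eta}$ extensions. The class is the union of these extensions and at most $2^J$ sets that are $(m-1,k^{-\eta})$-flat in the coordinates of $\Pi$.

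The system $\cL_\Pi$ has size $n'=n/k$, and $k^{-\eta}\le(n')^{-\theta\eta}$. To the flat sets we apply the induction hypothesis with parameters $m-1$, $\theta\eta$ and $CR$. It yields an exponent $\zeta'>0$. To the extensions, which number at most $n'k^{-\eta}$, we apply Lemma~\ref{sample}(ii). Since $T'_{CR}$ of a union is the union of the sets $T'_{CR}$,
$$
\omega_{P'}\big(T'_{CR}(A\cap\cL_\Pi)\big)\lessapprox(n')^{g-\zeta'}+(n')^gk^{-\eta(g-\bar g)}.
$$
By Lemma~\ref{local}, these cells contribute
$$
\lessapprox n^g\big[(n')^{-\zeta'}+k^{-\eta(g-\bar g)}+(n')^{-(g-\bar g)}\big].
$$

\smallskip
\emph{Cells with a rich class.} We show that these cells satisfy
\begin{equation}\label{rich}
\sum|\Pi|^s\lessapprox k^{\bar g+C\eta},
\end{equation}
where $C$ depends only on $d$ and $b$. We then choose $\eta$ with $C\eta<g-\bar g$, and \eqref{inside} completes the proof.

Select one rich class in each such cell. We build a spread sequence of length $J$ in all the selected classes at once, adding one term in each round. In a round, each of at most $Ck^\Lambda$ cells has more than $n/k^{1+\eta}$ admissible terms, so \eqref{hit} applies. After $J$ rounds we have a set $A'\subset A$ with $\#A'\lessapprox k^{1+\eta}$. It contains a spread sequence $\ell_1,\dots,\ell_J$ from the selected class of every cell.

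Suppose first that $m=d$. Fix $\delta$, and consider the cells whose selected class \eqref{class} has this parameter. Apply Lemma~\ref{general} with $K=P$, the bodies $E=P_\Pi$, and $\cA=\{\ell/\max_P\ell:\ell\in A'\}$. Each $f_i=\ell_i/\max_P\ell_i$ vanishes somewhere on $\Pi$, so $f_i\le\delta$ on $\Pi$. In the coordinates of $\Pi$, the body $P_\Pi$ has volume at least $k^{-\eta}$, and any $d$ of the gradients $\nabla f_i$ have determinant at least $c\delta^dk^{-d\eta}$ in absolute value. So the hypotheses hold with $Ck^{(d+1)\eta}$ in place of $R$ and $\#A'$ in place of $k$. Summing over $\delta$ and using $|\Pi|\le k^\eta|P_\Pi|$, we obtain \eqref{rich}.

Now suppose that $m<d$. Return to the original coordinates, and normalize $\|\nabla\ell\|_2=1$ for $\ell\in A$. Let $V$ be an $m$-dimensional subspace within distance $n^{-\alpha}$ of all these gradients, and let $\pi$ be the orthogonal projection onto $V$. For $x\in V$ put $\tilde\ell(x)=\ell(x)+\sqrt d\,n^{-\alpha}$. Then
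\begin{equation}\label{tilde}
\ell(y)\le\tilde\ell(\pi y)\le\ell(y)+2\sqrt d\,n^{-\alpha}\qquad(y\in I^d).
\end{equation}
The $m$-dimensional polytope
$$
\tilde P=\{x\in\pi I^d:\ \tilde\ell(x)\ge0\text{ for all }\ell\in A'\}
$$
contains $\pi P$ and has $\lessapprox k^{1+\eta}$ facets.

For a given cell, define $L:\R^d\to\R^m$ by
$$
Lz=\big(\nabla\ell_i\cdot z/\osc_\Pi\ell_i\big)_{1\le i\le m}.
$$
Because the sequence is spread, $L\Pi^0$ contains a centered ball of radius $ck^{-m\eta}$. By \eqref{osc} and the choice of $\theta$, the maps $L$ and $L\pi$ differ on $\Pi^0$ by at most $Cn^{-\alpha}k^\Lambda=o(k^{-d})$. Comparing support functions, we see that $L(\pi\Pi^0)$ contains the ball of half that radius. In particular $L$ is invertible on $V$.

Let $y$ be an interior point of $P_\Pi$. By \eqref{osc} and \eqref{tilde}, $\tilde\ell_i(\pi y)\le2\osc_\Pi\ell_i$. So $L$ maps $M_{\tilde P}(\pi y)$ into $[-2,2]^m$, and hence
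$$
M_{\tilde P}(\pi y)\subset Ck^{m\eta}\,\pi\Pi^0 .
$$
Also $M_Q(y)\cap V^\perp\subset C(\Pi^0\cap V^\perp)$, by \eqref{shape}. Now \eqref{slice} gives
$$
|\Pi|\ge ck^{-C\eta}\,|M_{\tilde P}(\pi y)|\,|M_Q(y)\cap V^\perp| .
$$
We have $|\Pi|^s\le k^\eta|P_\Pi|\,|\Pi|^{-\beta}$, and the cells have bounded overlap. Therefore
$$
\sum|\Pi|^s\le Ck^{C\eta}\int_P|M_{\tilde P}(\pi y)|^{-\beta}\,|M_Q(y)\cap V^\perp|^{-\beta}\,dy .
$$
Integrate first over the slices parallel to $V^\perp$. Each slice of $Q$ is a $(d-m)$-dimensional polytope of bounded volume with $\lessapprox k$ facets, and $M_Q(y)\cap V^\perp$ is its Macbeath region. The inner integral is thus $\lessapprox k^{g_{d-m}}$. The remaining integral over $\tilde P$ is $\lessapprox k^{(1+\eta)g_m}$. By \eqref{induction} we obtain \eqref{rich}.
\end{proof}

\subsection{Upper Bounds: Theorems~\ref{thm2} (i) and~\ref{thm1} (i)}
We convert the bound on $Z_d(n)$ into simplices, and then into entropy.

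Assume $|\Omega|=1$, and list the cells of $\Omega$ as $\Pi_1,\Pi_2,\dots$ in order of non-increasing volume. Each cell meets at most $C$ others. So the closure of $\Pi_i\setminus\bigcup_{l<i}\Pi_l$ can be dissected into at most $C$ simplices. Listing these simplices in order gives a sequence $\cD$ that does not depend on $b$.

Put $Z=\sum_i|\Pi_i|^s$, so that $1\le Z\le CZ_d(n)$. Since $|\Pi_i|\le(Z/i)^{1/s}$,
$$
\sum_{l>i}|\Pi_l|\le|\Pi_i|^\beta Z\le Z^{1/s}i^{-\beta/s}.
$$
The right side is at most $t$ once $i\ge Z^{1/\beta}t^{-s/\beta}$. As $s/\beta=b/2$, we get
\begin{equation}\label{SZ}
S_\cD(t,\Omega)\le CZ_d(n)^{1/\beta}\,t^{-b/2}.
\end{equation}
Together with $g_d\le\beta\gamma_d(b)$, this proves Theorem~\ref{thm2}(i).

Now let $b=d/p-d/r$. Theorem 1.4 of \cite{GW} states, in our notation, that for $|\Omega|=1$, every $\cD$ and $0<\eps<1$,
\begin{multline*}
\log N(\eps,\cC_r(\Omega),\|\cdot\|_p)\le C\int_{c\eps^{d/b}}^1\frac{S_\cD(t,\Omega)}t\,dt\\
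+C\Big(\int_{c\eps^{d/b}}^1\Big(\frac{S_\cD(t,\Omega)}t\Big)^\beta dt\Big)^{1/\beta}\eps^{-d/2}.
\end{multline*}
Here $c$ and $C$ depend on $d,p,r$, and for $r=\infty$ the bound also holds with bracketing.

Since $\gamma_d$ is continuous, we can choose $0<b'<b$ with $\gamma_d(b')\le\gamma_d(b)+\eta/2$. Theorem~\ref{thm2}(i) then gives
$$
S_\cD(t,\Omega)\le\Gamma t^{-b'/2},\qquad\Gamma=C(d,b,\eta)\,n^{\gamma_d(b)+\eta}.
$$
The first integral is $O(\Gamma\eps^{-d/2})$. The second is $O(\Gamma^\beta)$, because $\beta(1+b'/2)<1$. This proves Theorem~\ref{thm1}(i).

\subsection{Lower Bounds for Products of Balls}
It remains to construct the extremal polytopes. We extend to products the use of disjoint caps in \cite[Section 2.10]{GW}. If $n$ is bounded, or if $j=0$ in Theorem~\ref{thm1}(ii), a simplex will do, by the general lower bound $c\eps^{-d/2}$ of \cite[Theorem 1.1(i)]{GW}. So let $j\ge1$ and let $n$ be large.

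Choose $a_1+\dots+a_j=d$ attaining $\sigma_j$, and put $h_i=C_2n^{-1/(a_i-1)}$. Let $U_i$ be a maximal $h_i$-separated subset of the unit sphere in $\R^{a_i}$. If $C_2=C_2(d)$ is large, then $\#U_i\le n/d$. Put
$$
P_i=\{x\in\R^{a_i}:x\cdot u\le1\text{ for all }u\in U_i\},\qquad\Omega=P_1\times\dots\times P_j .
$$
Then $\Omega$ has at most $n$ facets. By maximality of $U_i$, the polytope $P_i$ lies between the balls of radii $1$ and $1+h_i^2$. So $|\Omega|\asymp1$, and rescaling to unit volume changes only constants.

If $x\in P_i$ and $x\cdot u\ge1-h_i^2$, then $\|x-u\|_2^2\le5h_i^2$. Choose a $5h_i$-separated set $U_i'\subset U_i$ with $\#U'_i\asymp n$. For $u=(u_1,\dots,u_j)\in\prod_iU_i'$ define
$$
\lambda_u(x)=\sum_{i=1}^j\frac{1-x_i\cdot u_i}{h_i^2},\qquad K_u=\Omega\cap\{\lambda_u\le1\}.
$$
Each summand is non-negative on $\Omega$, so the caps $K_u$ are disjoint. Each cap contains a product of spherical caps of heights $h_i^2/j$, and lies in a product of cylinders of radii $3h_i$ and heights $h_i^2$. Thus $|K_u|\asymp\prod_ih_i^{a_i+1}$. The number $F$ of caps and their total volume $w$ satisfy
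$$
F\asymp n^j,\qquad w\asymp\prod_ih_i^2\asymp n^{-\sigma_j}.
$$

Simplices in $\Omega$ that leave a volume of at most $cw$ uncovered must meet at least half of the caps. A simplex that meets $K_u$ has a vertex in $K_u$. So at least $F/(2d+2)$ simplices are needed, which proves Theorem~\ref{thm2}(ii). Inserting this in \eqref{SZ} gives $Z_d(n)\ge cn^{\beta\gamma_d(b)}$ and completes the proof of Theorem~\ref{thm3}.

For Theorem~\ref{thm1}(ii), give each cap affine coordinates in which $B\subset K_u\subset dB$. The function $1-\lambda_u$ is non-negative on $K_u$ with maximum $1$, so it is at least $1/(2d+2)$ on $\frac12B$. Fix a smooth function $\chi\not\equiv0$, supported in $B$, with $0\le\chi\le1$ and Hessian of norm at most $1$. For $0<\rho\le1/2$, place $\asymp\rho^{-d}$ disjoint balls of radius $\rho$ in $\frac12B$, with centers $z_l$. Given digits $\xi_{u,l}\in\{0,1\}$, define on $K_u$
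$$
\psi(x)=\|x\|_2^2+\rho^2\sum_l\xi_{u,l}\,\chi\Big(\frac{x-z_l}\rho\Big),\qquad
f_\xi=\Big(1-\lambda_u+\frac{\psi-d^2-1}{4(d+1)(d^2+1)}\Big)_+ .
$$
Put $f_\xi=0$ outside the caps.

The function $\psi$ is convex, and $f_\xi$ vanishes near the base $\{\lambda_u=1\}$ of each cap. So $f_\xi$ is locally convex on $\Omega$, hence convex. Also $0\le f_\xi\le1$, which gives $w^{-1/r}f_\xi\in\cC_r(\Omega)$. The expression inside the positive part is positive on $\frac12B$. Therefore each digit in which $\xi$ and $\xi'$ differ contributes at least $c\rho^{2p+d}w/F$ to $\|f_\xi-f_{\xi'}\|_p^p$.

By the Varshamov--Gilbert bound, there are $\exp(cF\rho^{-d})$ choices of $\xi$, any two of which differ in a fixed fraction of the digits. The corresponding functions $w^{-1/r}f_\xi$ have mutual $L^p$ distances at least $c\rho^2w^{b/d}$. For $\eps\le cw^{b/d}$, choose $\rho$ so that this lower bound equals $3\eps$. Then
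$$
\log N(\eps,\cC_r(\Omega),\|\cdot\|_p)\ge cFw^{b/2}\eps^{-d/2}\ge c\,n^{j-b\sigma_j/2}\,\eps^{-d/2},
$$
with constants depending on $d,p,r$. Taking $j$ to be a maximizer in \eqref{gamma} proves Theorem~\ref{thm1}(ii).

\subsection{Thresholds: Corollary~\ref{cor}}
The function $\Phi$ is convex. So $x\mapsto2x\Phi(d/x-1)$ is convex on $(0,d/2]$. It is positive and tends to $0$ as $x\to0$. By \eqref{sigma}, the sequence $\sigma_0,\sigma_1,\dots$ is convex and strictly increasing. Hence each $j\ge1$ attains the maximum in \eqref{gamma} for some $b>0$. With this $b$, Theorem~\ref{thm2}(i) gives
$$
S_d(n,n^{-\sigma})\le n^{\,j+b(\sigma-\sigma_j)/2+o(1)},
$$
which contains both upper bounds. Theorem~\ref{thm2}(ii), applied with a small constant multiple of $n$ in place of $n$, gives $S_d(n,n^{-\sigma_j})\ge cn^j$. \qed

\end{document}
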